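# The Triangularly-Guarded Class Is Not Finitely Controllable, with a Short Proof for the Sticky, Shy and Guarded Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Asuncion and Zhang (2018) state that triangularly-guarded (TG) sets of tuple-generating dependencies (TGDs) have the finite controllability (FC) property. In this paper we show that this statement is false. Four rules give a counterexample, and conjunctive query answering under TG is undecidable. We then give a short, self-contained proof of FC for several classes that TG was meant to unify. One induction handles the weakly-acyclic, sticky, weakly-sticky and shy classes, and a reduction adds the guarded, weakly-guarded and glut-guarded classes.

## 1 Introduction

In ontological query answering, a conjunctive query $Q$ is evaluated over all models of a database $D$ and a set $\Sigma$ of TGDs. The problem is undecidable (Beeri and Vardi 1981), and many syntactic restrictions have been proposed in response. They include the *weakly-acyclic* (Fagin et al. 2005), *guarded* and *weakly-guarded* (Calì, Gottlob, and Kifer 2013), *sticky* and *weakly-sticky* (Calì, Gottlob, and Pieris 2012) and *shy* (Leone et al. 2012) classes. The *glut-guarded* (Krötzsch and Rudolph 2011) and *tame* (Gottlob, Manna, and Pieris 2013) classes combine these ideas.

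A set $\Sigma$ has the *finite controllability* (FC) property if $D\cup\Sigma\cup\{\neg Q\}$ has a finite model whenever it has a model. FC is known for:

- inclusion dependencies (Rosati 2011);
- guarded and weakly-guarded sets (Bárány, Gottlob, and Otto 2014);
- sticky sets (Gogacz and Marcinkowski 2017);
- shy sets (Amendola, Leone, and Manna 2017).

Gottlob, Manna, and Pieris (2018) treat finite query answering for tame sets. Some of these proofs are long. The sticky case is obtained by query rewriting from the case of joinless rules, whose proof fills twelve sections.

The main theorem of Asuncion and Zhang (2018, Theorem 5) asserts FC for a class TG intended to contain all these classes. That theorem has no proof, simple or otherwise, because of the following example.

**Example 1.** Let $\Sigma_1$ consist of the rules

$$
\begin{aligned}
\sigma_1:\ & \mathsf e(X,Y)\to\exists Z\,\mathsf e(Y,Z),\\
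\sigma_2:\ & \mathsf e(X,X')\wedge\mathsf e(Y,Y')\to\exists P\,\mathsf p(X,Y,P),\\
\sigma_3:\ & \mathsf e(X,Y)\wedge\mathsf p(X,Y,P)\to\mathsf l(P),\\
\sigma_4:\ & \mathsf p(X,Y,P)\wedge\mathsf l(P)\wedge\mathsf e(Y,Z)\wedge\mathsf p(X,Z,P')\to\mathsf l(P').
\end{aligned}
$$

Let $D_1=\{\mathsf e(c_0,c_1)\}$ and $Q_1=\exists X,P\,(\mathsf p(X,X,P)\wedge\mathsf l(P))$. Here $P$ names the pair $(X,Y)$, and $\mathsf l(P)$ records that $Y$ is reachable from $X$. The query therefore detects a cycle, which finite models cannot avoid. Yet $\Sigma_1\in\mathrm{TG}$, since TG does not notice a recursion that passes through the name of a pair.

This is the familiar transitive-chain example with its pairs given names. That products can be harmful alongside guardedness is also familiar from undecidability results for unions of classes (Baget et al. 2011; Gottlob, Manna, and Pieris 2013).

After refuting the theorem, we recover part of its aim, a common explanation of FC. We define *tethered* sets, which include the weakly-acyclic, weakly-sticky and shy sets, and prove FC for them directly. We then deduce FC for the guarded classes above. Using the known rewritability of sticky sets, we also cover a predicate-level form of tameness. We make no claim about the full weakly-sticky-join, weakly-recursive or tame classes.

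Our finite models follow earlier ideas. Truncated Skolem terms with auxiliary indices come from Rosati (2011) and Bárány, Gottlob, and Otto (2014). Coloured quotients converging to the chase come from Gogacz and Marcinkowski (2013; 2017). The simplification is in the correctness proof (Theorem 3). It is a single induction that removes a youngest element, and it needs neither a normal form nor query rewriting.

Section 2 fixes notation, and Section 3 presents the classes. Section 4 proves the results, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Basic notions and notations

An *instance* is a set of facts, and a *database* is a finite instance over constants. A TGD, or *rule*, has the form
$$\Phi(\bar X,\bar Y)\to\exists\bar Z\,\Psi(\bar Y,\bar Z),$$
where the *body* $\Phi$ and the *head* $\Psi$ are nonempty conjunctions of atoms. The variables $\bar Y$ that occur in both form the *frontier*. Sets of rules are finite, and different rules are taken to have disjoint variables.

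A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms. It is *boolean* (a BCQ) if it has no free variables. Rules and queries may mention constants, and homomorphisms fix constants. BCQ-Ans is the problem of deciding whether $D\cup\Sigma\models Q$.

### 2.2 Skolem terms and the chase

For each existential variable $Z$, take a function symbol $f_Z$ whose arity is the size of the frontier of its rule. Let $T$ be the algebra of ground terms over these symbols and the finitely many constants in use. We consider quotient algebras $A$ of $T$ in which equivalent terms have the same root symbol.

Let $M(A)$ be the least instance over $A$ that contains $D$ and has the following property. Whenever $\sigma\in\Sigma$ and an assignment $\mu$ satisfy
$$\mu(\Phi)\subseteq M(A),\qquad \mu(Z)=f_Z(\mu(\bar Y))\ \text{ for each existential variable } Z,$$
then $\mu(\Psi)\subseteq M(A)$. Such a pair $(\sigma,\mu)$ is an *application*, and it *produces* the facts $\mu(\Psi)$.

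The instance $M(A)$ is a model of $D\cup\Sigma$. It is built in stages, so each body fact of an application is in $D$ or is produced by an application of an earlier stage.

The instance $C=M(T)$ is the *Skolem chase* (Marnette 2009). It maps homomorphically into every model of $D\cup\Sigma$. Hence $D\cup\Sigma\models Q$ iff $C\models Q$.

### 2.3 Cyclically-affected variables

We use null-sets (Leone et al. 2012) and the existential dependency graph (Krötzsch and Rudolph 2011). Assign to the argument positions $\alpha$ the least sets $\mathrm{null}(\alpha)$ of Skolem symbols such that:

- if an existential variable $Z$ occurs at $\alpha$ in a head, then $f_Z\in\mathrm{null}(\alpha)$;
- if a universal variable $X$ occurs at $\alpha$ in a head, then $\mathrm{null}(X)\subseteq\mathrm{null}(\alpha)$.

Here $\mathrm{null}(X)$ is the intersection of the null-sets of the body positions of $X$.

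Draw an edge $g\to f_Z$ if $g\in\mathrm{null}(Y)$ for some frontier variable $Y$ of the rule of $Z$. A symbol is *cyclic* if it lies on a cycle or is reachable from one. A universal variable is *harmful* (cyclically affected) if its null-set contains a cyclic symbol, and *harmless* otherwise.

Let $d$ be the number of Skolem symbols. A term is *small* if its height is at most $d$, where constants have height $0$. The set $F$ of small terms is finite and closed under subterms. An element of $A$ is *small* if it is the class of a small term, and *large* otherwise.

**Lemma 1.** *Suppose that $\mu$ maps a rule body into $M(A)$ and that $\mu(X)$ is large. Then the root symbol of $\mu(X)$ is cyclic and belongs to $\mathrm{null}(X)$. In particular, harmless variables take small values.*

*Proof.* For a non-cyclic symbol $f$, let $\mathrm{rk}(f)\le d$ be the largest number of nodes on a path ending in $f$. It suffices to show that each non-constant entry at a position $\alpha$ of a fact satisfies two conditions:

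- its root symbol $f$ belongs to $\mathrm{null}(\alpha)$;
- if $f$ is not cyclic, the entry has a representative of height at most $\mathrm{rk}(f)$.

We use induction on stages. The first condition follows from the definition of null-sets. The second needs checking only for an entry $f_Z(\mu(\bar Y))$ with $f_Z$ not cyclic. The root symbol of each non-constant argument has an edge to $f_Z$. It is therefore non-cyclic and of smaller rank, which gives the bound. ∎

## 3 Triangularly-Guarded and Tethered TGDs

### 3.1 Triangularly-guarded TGDs

We recall what we need from Definitions 1–3 of Asuncion and Zhang (2018).

The *extension* $\Sigma^+$ is a set of pairs $\langle B,\mathbf h\rangle$. Its initial pairs consist of the body of a rule and one of its head atoms. A step takes an initial pair $\langle B_1,\mathbf h_1\rangle$, a pair $\langle B_2,\mathbf h_2\rangle$ already obtained, an atom $\mathbf b\in B_2$ and suitable substitutions with $\mathbf h_1\eta_1=\mathbf b\eta_2$. It adds the pair
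$$\big\langle B_1\eta_1\cup(B_2\eta_2\setminus\{\mathbf b\eta_2\}),\ \mathbf h_2\eta_2\big\rangle. \tag{1}$$

A *recursive triangular-component* (RTC) is built on a pair $\langle B,\mathbf h\rangle\in\Sigma^+$. Conditions 2, 3 and 4 of its definition imply, respectively:

- **(R1)** $B$ contains two distinct atoms $\mathbf a$ and $\mathbf b$.
- **(R2)** Either $\mathbf h$ has the predicate of $\mathbf a$, or there is $\langle B',\mathbf h'\rangle\in\Sigma^+$ such that the predicate of $\mathbf h$ occurs in $B'$ and $\mathbf h'$ has the predicate of $\mathbf a$.
- **(R3)** $\mathbf h$ contains two distinct variables $X$ and $Z$.

A set is in TG if, in each of its RTCs, some atom of $B$ contains both $X$ and $Z$. In particular, every set without an RTC is in TG.

The definition of an RTC has further requirements, concerning links, markings and cyclically-affected variables. These can only remove RTCs. Our examples already violate (R1)–(R3), so the refutation does not depend on how the further requirements are read.

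### 3.2 Tethered TGDs

The next definition gives three reasons why a repeated body variable may cause no difficulty.

**Definition 1 (*Tethered TGDs*).** The *persistent* variables of $\Sigma$ form the largest set $\mathcal P$ of universal variables such that, for each $V\in\mathcal P$ and each head atom $\mathbf a$ of its rule:

- $V$ occurs in $\mathbf a$;
- every body atom in $\Sigma$ with the predicate of $\mathbf a$ has a constant or a member of $\mathcal P$ in at least one of the positions that $V$ occupies in $\mathbf a$.

The *safe* predicates form the largest set $\mathcal S$ with the following property. Suppose that distinct universal variables $X,X'$ occur in a head atom with predicate in $\mathcal S$, and that $\mathrm{null}(X)\cap\mathrm{null}(X')$ contains a cyclic symbol. Then $X$ and $X'$ occur together in a body atom with predicate in $\mathcal S$.

The set $\Sigma$ is *tethered* if each variable that occurs more than once in a body

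1. is harmless, or
2. is persistent, or
3. occurs in only one body atom, whose predicate is safe.

Both largest sets exist, because their defining conditions are preserved by unions. Persistent variables are always frontier variables. The three cases abstract weak acyclicity, stickiness and shyness, respectively.

**Example 2.** Consider the rules
$$\mathsf t(X,Y)\to\exists Z\,\mathsf t(Y,Z),\qquad \mathsf t(U,V)\wedge\mathsf t(V,W)\to\mathsf u(V,W),\qquad \mathsf t(R,R)\wedge\mathsf s(S)\to\mathsf r(S).$$
The variable $V$ is persistent and the predicate $\mathsf t$ is safe, so the set is tethered. It is not shy because of $V$, and not weakly-sticky because of $R$.

## 4 Main Results

### 4.1 TG is neither finitely controllable nor decidable

**Lemma 2 (*Layered sets*).** *Suppose that every rule of $\Sigma$ has one head atom, and that the predicates are divided into layers 0, 1 and 2 so that:*

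1. *if the head is in layer 0, the body is a single atom of layer 0;*
2. *if the head is in layer 1, all body atoms are in layer 0;*
3. *the predicates of layer 2 are unary.*

*Then $\Sigma$ has no RTC, and so $\Sigma\in\mathrm{TG}$.*

*Proof.* Properties 1 and 2 pass to all pairs of $\Sigma^+$. Indeed, if $\mathbf h_2$ in (1) is in layer 0 or 1, then $\mathbf b$ and $\mathbf h_1$ are in layer 0. So the step replaces one atom of layer 0 by one atom of layer 0.

Suppose that $\langle B,\mathbf h\rangle$ carries an RTC. By (R1), $\mathbf h$ is not in layer 0, and by (R3) it is not in layer 2. So $\mathbf h$ is in layer 1 and $\mathbf a$ is in layer 0. Then (R2) gives a pair whose head is in layer 0 and whose body has an atom of layer 1. This contradicts property 1. ∎

**Theorem 1 (*Failure of FC*).** *The set $\Sigma_1$ of Example 1 is in TG. The theory $D_1\cup\Sigma_1\cup\{\neg Q_1\}$ has a model but no finite model.*

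*Proof.* Lemma 2 applies with $\mathsf e,\mathsf p,\mathsf l$ in layers $0,1,2$.

For an infinite model, take the domain $\mathbb N\sqcup\mathbb N^2$ with $c_0=0$ and $c_1=1$. Its facts are $\mathsf e(i,i+1)$ and $\mathsf p(i,j,(i,j))$ for all $i,j$, and $\mathsf l((i,j))$ for $i<j$. The four rules hold and $Q_1$ fails.

Now take any finite model of $D_1\cup\Sigma_1$. By $\sigma_1$, it has elements $a_0,a_1,\dots$ with $\mathsf e(a_i,a_{i+1})$. By $\sigma_2$, it has elements $b_{ij}$ with $\mathsf p(a_i,a_j,b_{ij})$. Rule $\sigma_3$ gives $\mathsf l(b_{i,i+1})$, and induction with $\sigma_4$ gives $\mathsf l(b_{ij})$ for all $i<j$. By finiteness, $a_i=a_j$ for some $i<j$. Then $a_i$ and $b_{ij}$ satisfy $Q_1$. ∎

The example locates the gap in the original argument. The proof sketch of Theorem 4 of Asuncion and Zhang infers an RTC from a recursion that brings distant nulls together. Rule $\sigma_4$ is such a recursion, and it yields no RTC.

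The same idea refutes the 4-ExpTime upper bound in their Theorem 7.

**Theorem 2 (*Undecidability*).** *BCQ-Ans is undecidable for sets in TG, even for a fixed database and a fixed query.*

*Proof.* We reduce from the correspondence problem, which is undecidable (Post 1946). Given pairs $(u_i,v_i)$ of nonempty binary words, it asks whether $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$ for some nonempty sequence of indices.

Let $D=\{\mathsf e_0(c,c_0),\mathsf e_1(c,c_1)\}$. For a word $w$, let $\mathsf e_w(X,Y)$ abbreviate a path of $\mathsf e_0$- and $\mathsf e_1$-atoms from $X$ to $Y$ that spells $w$, with fresh inner variables. Let $\Sigma$ contain the following rules, for all $a,b\in\{0,1\}$ and all $i$:
$$
\begin{aligned}
&\mathsf e_a(X,Y)\to\exists Z\,\mathsf e_b(Y,Z),\\
&\mathsf e_0(X,X')\wedge\mathsf e_0(Y,Y')\to\exists P\,\mathsf p(X,Y,P),\\
&\mathsf e_{u_i}(W,X)\wedge\mathsf e_{v_i}(W,Y)\wedge\mathsf p(X,Y,P)\to\mathsf l(P),\\
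&\mathsf p(X,Y,P)\wedge\mathsf l(P)\wedge\mathsf e_{u_i}(X,X')\wedge\mathsf e_{v_i}(Y,Y')\wedge\mathsf p(X',Y',P')\to\mathsf l(P').
\end{aligned}
$$
By Lemma 2, $\Sigma\in\mathrm{TG}$.

In any model of $D\cup\Sigma$, we can choose elements $x_w$ and $y_{w,w'}$, indexed by words, with $\mathsf e_b(x_w,x_{wb})$ and $\mathsf p(x_w,x_{w'},y_{w,w'})$. The last two rules force $\mathsf l(y_{u,v})$ whenever $u=u_{i_1}\cdots u_{i_k}$ and $v=v_{i_1}\cdots v_{i_k}$ with $k\ge1$. So a solution makes $Q_1$ true in every model.

Conversely, take the words and the pairs of words as the domain, and read $c,c_0,c_1$ as $\varepsilon,0,1$. Take all facts
$$\mathsf e_b(w,wb),\qquad \mathsf p(w,w',(w,w')),\qquad \mathsf l\big((wu_{i_1}\cdots u_{i_k},\ wv_{i_1}\cdots v_{i_k})\big)\ \ (k\ge1).$$
This is a model of $D\cup\Sigma$, and it satisfies $Q_1$ only if there is a solution. ∎

### 4.2 Finite controllability of tethered TGDs

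Fix a tethered set $\Sigma$, a database $D$ and a number $n\ge\max(d,1)$. We first build the finite models.

Colour each term of $T$, recursively, with the least natural number that is not the colour of one of its subterms at depth $1,\dots,n$. The number of these subterms is bounded, so finitely many colours are used. Write $s\sim_N t$ if $s$ and $t$ have the same symbols and colours down to depth $N$.

The colour of a term is determined by the colours at depths $1,\dots,n$. Hence, for $N\ge n$,
$$f(\bar s)\sim_N g(\bar t)\iff f=g\ \text{ and }\ s_i\sim_{N-1}t_i\ \text{ for all } i. \tag{2}$$
So $\sim_N$ is a congruence of finite index. Put $A_N=T/{\sim_N}$ and $M_N=M(A_N)$. Then $M_N$ is a finite model of $D\cup\Sigma$.

Since $N\ge d$, each small term is alone in its class, and we regard $F$ as a subset of $A_N$. For $N>n$, the projection $\pi:A_N\to A_{N-1}$ is a homomorphism of algebras. It fixes $F$ and sends large elements to large elements. By induction on stages, it sends applications to applications.

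Call $a$ a *parent* of $b$ in $A_N$ if $b=f(\dots,a,\dots)$ for some symbol $f$ and some choice of the other arguments.

**Lemma 3.** *For $N\ge n$, the parent relation of $A_N$ has no cycle of length at most $n$.*

*Proof.* Let $a_{i+1}$ be a parent of $a_i$ for $0\le i<l$, where $1\le l\le n$, and let $t$ represent $a_0$. By induction on $i$, some subterm of $t$ at depth $i$ is $\sim_{N-i}$-equivalent to the representatives of $a_i$. So $a_l$ has the colour of a subterm of $t$ at depth $l$. This differs from the colour of $t$, so $a_l\ne a_0$. ∎

We now transfer facts from $M_N$ back to the chase. We ask for consistency only on a few chosen elements.

**Definition 2 (*Copies and lifts*).** Let $K$ be a set of large elements of $A_N$. Let $h:K\to T$ be a map, extended by the identity on $F$. A fact $r(\bar t)\in C$ is an *$h$-copy* of $r(\bar a)\in M_N$ if:

- **(C1)** $t_i=h(a_i)$ whenever $a_i\in K\cup F$;
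- **(C2)** if $r$ is safe, then $a_i=a_j$ implies $t_i=t_j$.

An *$h$-lift* of an application $(\sigma,\mu)$ is an assignment $\nu$ of terms to the head variables such that $\nu(\mathbf a)$ is an $h$-copy of $\mu(\mathbf a)$ for every head atom $\mathbf a$.

A *$K$-application* is an application whose persistent variables all take values in $K\cup F$.

The facts of $D$ are their own copies. The second clause in the definition of persistence gives:

> **(P)** An application that produces a body fact of a $K$-application is itself a $K$-application.

Indeed, each of its persistent variables has the same value as a constant or a persistent variable in the corresponding body atom.

**Lemma 4 (*One step*).** *Let $(\sigma,\mu)$ be a $K$-application in which no existential variable has its value in $K$. If every body fact has an $h$-copy, then $(\sigma,\mu)$ has an $h$-lift.*

*Proof.* Choose a copy for each body atom. The copies respect constants by (C1). They also agree on each repeated variable, according to the three cases of Definition 1:

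1. A harmless variable has its value in $F$ by Lemma 1, so (C1) applies.
2. A persistent variable has its value in $K\cup F$, so (C1) applies.
3. For a variable confined to one safe atom, (C2) applies.

So the copies define a map $\nu$ from the body into $C$. Put $\nu(Z)=f_Z(\nu(\bar Y))$ for each existential variable $Z$. Then $\nu$ maps the head into $C$.

Condition (C1) is inherited for the frontier variables. If an existential variable $Z$ has its value in $K\cup F$, that value is small. Then all frontier values are small, $\nu$ agrees with $\mu$ on them, and $\nu(Z)=\mu(Z)$.

For (C2), it remains to consider distinct variables $X,X'$ of a safe head atom that have the same large value. The values of distinct existential variables have distinct root symbols, and they differ from all frontier values by Lemma 3. So $X$ and $X'$ are universal. By Lemma 1, their null-sets share a cyclic symbol. They therefore occur together in a safe body atom, and (C2) for its copy gives $\nu(X)=\nu(X')$. ∎

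Lemma 4 leaves out the applications that create an element of $K$. An element may be created in many ways, but by (2) all of them have the same head in $A_{N-1}$. This is the key to the next proof.

**Theorem 3 (*Lifting*).** *Let $\Sigma$ be tethered. Let $K$ be a set of at most $n$ large elements of $A_N$, where $N\ge n+|K|$. Then there is $h:K\to T$ such that every $K$-application in $M_N$ has an $h$-lift.*

*Proof.* We use induction on $|K|$. For $K=\emptyset$, the claim follows from (P) and Lemma 4 by induction on stages.

Let $K\ne\emptyset$. By Lemma 3, some $y\in K$ is not a parent of any element of $K$. Apply the induction hypothesis to $K'=\pi(K\setminus\{y\})$ in $A_{N-1}$ to obtain $h'$. Put $h=h'\circ\pi$ on $K\setminus\{y\}$.

Suppose that $(\sigma,\mu)$ is a $K$-application in which $y$ is not a frontier value. Then $(\sigma,\pi\mu)$ is a $K'$-application, so it has an $h'$-lift. Any such lift meets all the requirements for an $h$-lift of $(\sigma,\mu)$, except possibly (C1) at entries equal to $y$.

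We now distinguish three kinds of $K$-application.

**Case 1: no head variable has value $y$.** The $h'$-lift just described is an $h$-lift.

**Case 2: $y=\mu(Z)$ for an existential variable $Z$.** Then $y$ is not a frontier value, and $Z$ is the only head variable with value $y$. By (2), the element $y=f_Z(\mu(\bar Y))$ determines $Z$, hence $\sigma$, and it also determines $\pi\mu(\bar Y)$. So it determines $\pi\mu$ on all head variables.

Consequently a single $h'$-lift $\nu$ serves for all applications in this case. Put $h(y)=\nu(Z)$, so that $\nu$ is an $h$-lift of each of them. If this case never arises, choose $h(y)$ arbitrarily.

**Case 3: $y$ is a frontier value.** Then $y$ is a parent of every existential value, so none of these values is in $K$. We use induction on stages. By (P), each body fact is in $D$ or is produced by an earlier $K$-application. That application has an $h$-lift, by Case 1, Case 2 or the induction on stages. So every body fact has an $h$-copy, and Lemma 4 applies. ∎

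**Theorem 4 (*FC for tethered TGDs*).** *Let $\Sigma$ be tethered. For every database $D$ and every $n$, there is a finite model $M$ of $D\cup\Sigma$ such that each BCQ with at most $n$ variables that holds in $M$ is entailed by $D\cup\Sigma$. In particular, $\Sigma$ has the FC property.*

*Proof.* We may assume $n\ge\max(d,1)$. Take $M=M_{2n}$, and let $g$ map such a query $Q$ into $M$. Let $K$ be the set of large values of $g$, and take $h$ from Theorem 3.

Each fact of $g(Q)$ is in $D$ or is produced by an application. That application is a $K$-application, since its persistent variables occur in every head atom. So each fact of $g(Q)$ has an $h$-copy, which by (C1) is its image under $h$. Thus $h\circ g$ maps $Q$ into $C$. ∎

### 4.3 Adding guards

We next reduce guarded rules to rules without joins, by turning types into predicates. The method is a known one. Gogacz and Marcinkowski (2017) also obtain the guarded case as a by-product, and types made of bounded-size queries are familiar from guarded negation (Bárány, ten Cate, and Segoufin 2015).

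Part (b) below uses one outside result. Under a sticky set $\Sigma_s$, every CQ $q$ can be rewritten as a finite union of CQs that returns the certain answers of $q$ on every database (Calì, Gottlob, and Pieris 2012). By compactness, this gives:

> **(W)** For each CQ $q$ there is $m$ such that, whenever $I\cup\Sigma_s\models q(\bar s)$ for an instance $I$, we have $S\cup\Sigma_s\models q(\bar s)$ for some $S\subseteq I$ with at most $m$ elements in its domain.

Here the elements of $I$ are read as constants. Part (a) needs (W) only for $\Sigma_s=\emptyset$, where it is trivial.

**Theorem 5 (*FC with guards*).** *A set $\Sigma$ has the FC property in each of the following cases.*

**(a)** *Every rule has a body atom that contains all its harmful frontier variables.*

**(b)** *$\Sigma=\Sigma_g\cup\Sigma_s$, where $\Sigma_s$ is sticky and every rule of $\Sigma_g$ has a body atom that contains all its frontier variables and whose predicate occurs in no head of $\Sigma_s$.*

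*Proof.* Call these body atoms *guards*. In case (a), put $\Sigma_g=\Sigma$ and $\Sigma_s=\emptyset$. Let $C$ be the chase of $D\cup\Sigma$, and suppose that $C\not\models Q$. Regard the small terms $F$ as constants. Add to $C$ a fact $\mathsf{big}(t)$ for each large term $t$, where $\mathsf{big}$ is a new predicate.

**Step 1: types.** Let $n$ bound the number of variables in $Q$ and in each rule. We consider CQs over the original predicates and $\mathsf{big}$, with constants in $F$. Call such a CQ *short* if it has at most $n$ free and at most $n$ quantified variables. There are finitely many short queries up to renaming, so one number $m$ satisfies (W) for all of them.

A *bag* is a possibly empty tuple $\bar t$ of at most $n$ distinct large terms. Its *type* is the set of CQs $q(\bar X)$ with at most $m$ quantified variables such that $C\models q(\bar t)$. There are finitely many types. Take a new predicate $[\tau]$ for each type $\tau$, and let $\Lambda$ consist of the following rules:

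- **(L1)** $[\tau](\bar X)\to\mathbf a$, for each atom $\mathbf a\in\tau$.
- **(L2)** For bags $\bar t,\bar t'$ of types $\tau,\tau'$, the rule obtained from $[\tau](\bar t)\to[\tau'](\bar t')$ by replacing distinct terms with distinct variables. The variables that occur only in the head are existential.

Up to renaming, $\Lambda$ is finite. Let $\tau_0$ be the type of the empty bag, and let $D_0=\{[\tau_0]()\}$.

No body of $\Lambda$ repeats a variable or uses a predicate of $\Sigma_s$. The repeated body variables of the sticky set $\Sigma_s$ are persistent (see Case 2 of Theorem 6), and they remain so in $\Lambda\cup\Sigma_s$. So $\Lambda\cup\Sigma_s$ is tethered.

Let $M$ be the finite model of $D_0\cup\Lambda\cup\Sigma_s$ constructed in Theorem 4 for queries with $2n$ variables. By construction, every fact of $M$ outside $D_0$ is produced by a rule. We show that $M\models D\cup\Sigma\cup\{\neg Q\}$.

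**Step 2: a tree model.** Build a tree of facts with root $[\tau_0]()$. Give each node one child for each rule (L2) that applies to it, using fresh elements for the existential variables. The nodes that contain a given element form a connected set. Let $U$ consist of the nodes and of the *ordinary* facts that (L1) produces from them. Then $U\models D_0\cup\Lambda$.

*Claim.* Let $[\tau](\bar s)$ be a node and $\bar t$ a bag of type $\tau$. Let $S$ be a set of ordinary facts of $U$ with at most $m$ elements in its domain. Then $S$ has a homomorphism to $C$ that agrees with $\bar s\mapsto\bar t$.

To prove the claim, assign each fact of $S$ to a node that produces it. We use induction on the size of a finite connected set $W$ of nodes that contains these nodes and the given one.

The facts assigned to the given node are instances of atoms of $\tau$, so they are mapped correctly. Split the other facts into sets $S_j$ according to the components of $W$ with the given node removed. Let $[\tau_j](\bar s_j)$ be the neighbour of the given node in the $j$-th component. By connectedness, each element of $\bar s$ that occurs in $S_j$ also occurs in $\bar s_j$. Moreover, different sets $S_j$ share only elements of $\bar s\cup F$.

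The edge to this neighbour comes from bags $\bar u,\bar u_j$ of types $\tau,\tau_j$ that overlap exactly as $\bar s,\bar s_j$ do. By induction, $S_j$ maps into $C$ in agreement with $\bar s_j\mapsto\bar u_j$, and hence with $\bar s\mapsto\bar u$. So $S_j$, read as a CQ with $\bar s$ free, belongs to $\tau$ and therefore holds of $\bar t$. The resulting homomorphisms agree where they overlap, which proves the claim.

**Step 3: transfer.** We show the following.

> **(T)** If $[\tau](\bar a)\in M$, $q$ is short and $M\models q(\bar a)$, then $C\models q(\bar t)$ for every bag $\bar t$ of type $\tau$.

By the choice of $M$, the query $\exists\bar X\,([\tau](\bar X)\wedge q(\bar X))$ is entailed by $D_0\cup\Lambda\cup\Sigma_s$. The chase of $U$ under $\Sigma_s$ is a model of this theory, because it has no new facts with a type predicate. Hence $U\cup\Sigma_s\models q(\bar s)$ for some node $[\tau](\bar s)$.

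By (W), we have $S\cup\Sigma_s\models q(\bar s)$ for a set $S$ of ordinary facts with at most $m$ elements in its domain. The claim maps $S$ into $C$ in agreement with $\bar s\mapsto\bar t$. Since $C\models\Sigma_s$, (T) follows.

**Step 4: verification.** We have $M\models\Sigma_s$ by construction. We have $D\subseteq M$ by (L1) for $\tau_0$, and $M\not\models Q$ by (T) for $\tau_0$.

Let $\mu$ map the body of a rule $\sigma\in\Sigma_g$ into $M$. The image of the guard was produced by (L1) from some fact $[\tau](\bar a)$. We first check that all frontier values lie in $\bar a\cup F$. This is immediate for the variables of the guard.

Any other frontier variable $Y$ arises in case (a) and is harmless. If $\mu(Y)\notin F$, then $\mu(Y)$ is an entry of a fact with a type predicate, so $\mathsf{big}(\mu(Y))\in M$ by (L1). By (T) for $\tau_0$, the body of $\sigma$ then maps into $C$ with a large value for $Y$. This contradicts Lemma 1.

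Now form a short query $q(\bar X)$ from the body of $\sigma$. Replace each frontier variable $Y$ by $\mu(Y)$ if this value is in $F$, and otherwise by some $X_i$ with $a_i=\mu(Y)$. Quantify the remaining variables. Then $M\models q(\bar a)$, so by (T) we have $C\models q(\bar t)$ for a bag $\bar t$ of type $\tau$.

Since $C\models\sigma$, it contains a corresponding instance of the head. Let $\bar t'$ list the large terms of that instance. Apply the rule (L2) for $\bar t,\bar t'$ to $[\tau](\bar a)$, and then apply (L1). This gives an instance of the head in $M$ with frontier values $\mu(\bar Y)$. So $M\models\sigma$. ∎

### 4.4 Comparison with other syntactic classes

**Theorem 6 (*Classes covered*).** *Weakly-acyclic, sticky, weakly-sticky and shy sets are tethered. Guarded, weakly-guarded and glut-guarded sets satisfy condition (a) of Theorem 5. Hence all of them have the FC property.*

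*Proof.* **Case 1: weakly-acyclic.** The dependency graph of Fagin et al. (2005) has edges from each body position of a frontier variable to its head positions. It also has *special* edges from that body position to the positions of the existential variables of the rule. A position has *finite rank* if the paths into it contain boundedly many special edges.

If $f_Z\in\mathrm{null}(\alpha)$, then some path leads from a position of $Z$ to $\alpha$. So an edge $f_{Z'}\to f_Z$ gives, for each position of $Z$, a path into it that starts at a position of $Z'$ and contains a special edge. It follows that a position whose null-set contains a cyclic symbol has infinite rank.

A variable with a body occurrence at a position of finite rank is therefore harmless. In a weakly-acyclic set, all positions have finite rank.

**Case 2: sticky and weakly-sticky.** The sticky marking procedure marks a variable $V$ if it is missing from a head atom of its rule. It also marks $V$ if the positions of $V$ in a head atom all carry marked variables in some body atom with the same predicate. So the unmarked variables are persistent.

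In a sticky set, every repeated body variable is unmarked. In a weakly-sticky set, every repeated body variable is unmarked or occurs at a position of finite rank.

**Case 3: shy.** Shyness imposes two conditions. First, a variable that occurs in two body atoms has an empty null-set, so it is harmless. Second, distinct frontier variables that occur in different body atoms have disjoint null-sets. The second condition makes all predicates safe, which takes care of the variables repeated within one atom.

**Case 4: the guarded classes.** The glut variables are those that can carry a null with a cyclic symbol, that is, the harmful variables. A glut guard contains all of them. A weak guard contains all variables that occur only at affected positions. These include the harmful variables, since every position with a nonempty null-set is affected. Guarded sets are weakly-guarded. ∎

## 5 Concluding Remarks

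The class TG is not finitely controllable, and BCQ-Ans under it is undecidable (Theorems 1 and 2). Both failures occur for sets that have no RTC at all. Requiring stronger guards on RTCs therefore cannot repair the result.

A common explanation of FC is still available for the weakly-acyclic, weakly-sticky, shy, weakly-guarded and glut-guarded classes (Theorems 4–6). In a sufficiently deep quotient of the Skolem terms, any few elements can be lifted back to the chase, at a cost of one level of depth for each element (Theorem 3). We have not determined whether this argument extends to all weakly-sticky-join or weakly-recursive sets, or to tame sets beyond those of Theorem 5(b).
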